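\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{natbib,times,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{mydef}{Definition}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\sign}{\mathrm{sign}}

\title{How old an ancestor can we recover?\\ Consistent reconstruction on trees of arbitrary height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On nested phylogenies of bounded height, Ho and Dinh showed that one condition decides whether the ancestral state can be estimated consistently under the Brownian motion, threshold, and discrete models.
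They left open the case of unbounded heights and the consistency of maximum likelihood under the threshold model.
We study arbitrary sequences of trees.
For the threshold model we answer both questions: the Brownian motion condition is necessary and sufficient, and maximum likelihood is consistent whenever it holds.
Moreover, on every tree, thresholding costs at most a factor of two in the optimal error exponent.
For discrete models, the condition has to be evaluated after an exponential change of time.
The resulting criterion is exact on all trees for the two-state symmetric model.
For the standard nucleotide models and for almost every rate matrix, it is exact as long as lineages far from both the root and the leaves multiply more slowly than the entropy of the chain decays.
A counter-example shows that this growth limit cannot be raised by any universal factor.
\end{abstract}

\section{Introduction}

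The traits of extinct ancestors can rarely be measured, so they are inferred from the traits of sampled descendants.
The inference rests on a phylogeny and on a Markov model for the change of the trait along its branches \citep{felsenstein2004}.
Because the sampled species share part of their history, a larger sample need not remove the uncertainty about the root.
It is therefore useful to know which sequences of trees admit a consistent estimator.

For the Brownian motion (BM) model, \citet{ane2008} proved that the maximum likelihood estimator (MLE) is consistent exactly when $\one^\top\V_n^{-1}\one\to\infty$, where $\V_n$ is the matrix of shared ancestry times.
For discrete traits on nested trees of bounded height, \citet{fan2018} identified the big bang condition, which asks for unboundedly many lineages arbitrarily close to the root.
In the same setting, \citet{ho2022} proved that these two conditions coincide and that they also govern the threshold model.
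\citet{vu2022} added a class of diffusions to this list, again for nested trees of bounded height.

The height bound hides the rate at which a model forgets its initial state.
\citet{ho2022} showed that their theorem fails without it.
They asked for necessary and sufficient conditions under the threshold and discrete models when heights are unbounded.
They also pointed out that consistency of the MLE under the threshold model is unknown, and that it might require more than $\one^\top\V_n^{-1}\one\to\infty$.

Tall trees have been studied mostly for a weaker goal, namely guessing the root better than chance.
For the two-state symmetric model, this is decided by an electrical conductance when edge lengths are bounded away from zero and infinity \citep{evans2000,pemantle2010}.
For other chains, positive conductance is sufficient \citep{mosselperes2003} but need not be necessary \citep{mossel2001}, and entropy contraction gives conditions for impossibility \citep{formentin2009,gu2023}.
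We borrow several ideas from these papers.
Consistency raises a different issue, however: one has to decide whether the total information is finite, on trees whose edges can be arbitrarily short.

In this paper we remove both the height bound and the nesting assumption.
The condition of \citet{ho2022} becomes the case $\alpha=0$ of a family of conditions indexed by a rate $\alpha\ge0$, and the members of this family are all equivalent when heights are bounded.
We settle both questions about the threshold model, with error bounds that hold on every finite tree.
For every regular discrete model, we show that one member of the family is sufficient and another is necessary.
We then find the exact condition for the two-state symmetric model on all trees, and for almost all discrete models on trees that satisfy a growth condition.
Some restriction of this kind is unavoidable: we exhibit a model for which no time change of $\one^\top\V_n^{-1}\one\to\infty$ is the right condition on all trees.

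\section{Settings}

A tree $\tree$ is finite, has positive edge lengths, and has a root $o$ that is not a leaf.
Degrees are arbitrary, and the interior points of edges count as points of $\tree$.
We write $|x|$ for the distance from $o$ to a point $x$, and $\tree_x$ for the clade rooted at $x$.
The set $\partial\tree(s)$ consists of the points at depth $s$ and the leaves at smaller depth.
For leaves $i,j$, let $t_{ij}$ be the depth of their most recent common ancestor, and put $t_i=t_{ii}$ and $\V=(t_{ij})$.
A dot denotes the derivative along an edge \emph{in the direction of the root}.

We consider an arbitrary sequence $(\tree_n)$ of known trees.
An estimator $\hat\rho_n$ of a discrete ancestral state $\rho$ is a function of the leaf values $\mb Y$ of $\tree_n$.
It is consistent if $P(\hat\rho_n\ne\rho)\to0$ for every value at the root.

\paragraph{Conductance}
For $\alpha\ge0$, define
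\[
\psi_\alpha(t)=\int_0^te^{2\alpha s}\,ds,\qquad
\V_\alpha=\big(\psi_\alpha(t_{ij})\big),\qquad
\CC_\alpha(\tree)=\one^\top\V_\alpha^{-1}\one .
\]
Thus $\CC_0=\one^\top\V^{-1}\one$.
For $\alpha>0$, $\CC_\alpha$ is a constant multiple of the effective conductance used by \citet{evans2000}.
Put $c_\alpha(x)=\CC_\alpha(\tree_x)$, with $c_\alpha=\infty$ at leaves.

\begin{mydef}[Weighted big bang condition]
The sequence $(\tree_n)$ satisfies the weighted big bang condition at rate $\alpha$ if $\sum_{x\in\partial\tree_n(s)}c_\alpha(x)\to\infty$ for every $s>0$.
\end{mydef}

The condition of \citet{fan2018} is obtained by giving every lineage weight one.

\paragraph{Threshold model}
In this model \citep{felsenstein2012,revell2014}, an unobserved BM has leaf values $\mb Z\sim\mc N(\mu\one,\sigma^2\V)$, and we observe $Y_i=\sign(Z_i)$.
The ancestral state is $\rho=\sign(\mu)$, where $\mu\ne0$.
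The law of $\mb Y$ depends only on $\theta=\mu/\sigma$, so we take $\sigma=1$ and write $P_\theta$ for the law of $\mb Z$.
The MLE of $\rho$ is the sign of a maximizer of the likelihood of $\mb Y$ over $\theta\in[-\infty,\infty]$.
The standard normal distribution function is denoted by $\Phi$.

\paragraph{Discrete models}
A \emph{regular discrete model} is an irreducible continuous-time Markov chain on $q\ge2$ states.
It has a known rate matrix $\Q=(q_{kl})$, transition matrices $\mb P_t=e^{t\Q}$, and stationary law $\pi$.
We regard column vectors as functions of the state and write $\pi(g)=\sum_k\pi_kg_k$.
The \emph{decay rate} of a right (generalized) eigenvector is minus the real part of its eigenvalue.
Two constants of the model are relevant.
\begin{itemize}
\item The \emph{separation rate} $\lambda>0$ is the smallest number such that any two states are separated by a generalized eigenvector of decay rate at most $\lambda$.
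\item The \emph{entropy decay rate} $\gamma$ is the largest number such that $\Ent(\mb P_tf)\le e^{-\gamma t}\Ent(f)$ for all $t\ge0$ and all $f\ge0$ with $\pi(f)=1$. Here $\Ent(f)=\pi(f\log f)$.
\end{itemize}
Every finite irreducible chain has $\gamma>0$ \citep{diaconis1996}.
Since $\frac12\pi(|u|)^2\le\Ent(1+u)\le\pi(u^2)$, every nonzero eigenvalue has decay rate at least $\gamma/2$.
Hence $\gamma\le2\lambda$.
The equal-input models, which include all two-state models, Jukes--Cantor, and F81, have $\mb P_tf=e^{-\lambda t}f+(1-e^{-\lambda t})\pi(f)$.
For them, convexity of $\Ent$ gives $\gamma\ge\lambda$.

\begin{mydef}[Non-degenerate model]\label{def:nondeg}
A regular discrete model is non-degenerate if $\Q$ is diagonalizable over $\mathbb C$, its off-diagonal entries are positive, and the states can be partitioned into blocks, not all singletons, with the following property.
The space $\mc A$ of functions that are constant on blocks is invariant under $\Q$ and contains every eigenvector of decay rate less than $\lambda$.
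\end{mydef}

Lemma \ref{lem:examples} below shows that the standard nucleotide models and almost all rate matrices are non-degenerate.

\begin{mydef}[Growth condition]\label{def:growth}
Given $\lambda$, the sequence $(\tree_n)$ has growth below $\beta$ if there are $H,r,\delta>0$ and a positive integer $N<e^{\beta r}$ such that, in every tree of the sequence,
\[
|\partial\tree_x(r)|\le N\qquad\text{whenever } |x|\ge H\text{ and }c_\lambda(x)\le\delta .
\]
\end{mydef}

This condition places no restriction on branching within a bounded distance of the root.
Nor does it restrict branching near the leaves, because $c_\lambda(x)\ge1/\psi_\lambda(d)$ when $x$ has a descendant leaf within distance $d$ (Lemma \ref{lem:cond}).
It holds for every $\beta>0$ if the heights, or just the depths of the internal nodes, are bounded.
It also holds if, beyond some fixed depth, the trees are binary with edge lengths at least $\ell>(\log2)/\beta$.

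\section{Conditions for consistent reconstruction on arbitrary trees}

\begin{thm}\label{thm:main}
Let $(\tree_n)$ be any sequence of trees.
\begin{enumerate}[(a)]
\item For each $\alpha\ge0$, the weighted big bang condition at rate $\alpha$ is equivalent to $\CC_\alpha(\tree_n)\to\infty$.
\item Under the threshold model, a consistent estimator exists if and only if $\CC_0(\tree_n)\to\infty$.
\item Under any regular discrete model, a consistent estimator exists if $\CC_\alpha(\tree_n)\to\infty$ for some $\alpha>\lambda$, and only if $\CC_\alpha(\tree_n)\to\infty$ for all $0\le\alpha<\gamma/2$.
\item Under the two-state symmetric model, a consistent estimator exists if and only if $\CC_\lambda(\tree_n)\to\infty$.
The same is true under any non-degenerate model, provided that $(\tree_n)$ has growth below $\gamma$.
\end{enumerate}
In (b)--(d), the MLE is consistent whenever some estimator is.
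\end{thm}

If heights are at most $H$, then $e^{-2\alpha H}\CC_0\le\CC_\alpha\le\CC_0$ by Lemma \ref{lem:cond}(a).
All the conditions then reduce to $\one^\top\V_n^{-1}\one\to\infty$, which recovers the criterion of \citet{ho2022} and extends it to trees that are not nested.
Parts (c) and (d) also give two exact statements with no assumption on the trees.
Consistent reconstruction is possible under \emph{every} regular discrete model if and only if $\CC_\alpha(\tree_n)\to\infty$ for every $\alpha>0$.
It is possible under \emph{some} regular discrete model if and only if this holds for some $\alpha>0$.

The proof is organized by model.
We first collect the properties of conductance, which give (a).
For the threshold model, we bound the optimal error (Theorem \ref{thm:minimax}) and the error of the MLE (Theorem \ref{thm:mle}).
For discrete models, we prove sufficiency (Theorem \ref{thm:suff}), then necessity on arbitrary trees (Theorem \ref{thm:nec}), and finally necessity at the exact rate under the growth condition (Theorem \ref{thm:exact}).

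\subsection{Conductance and the weighted big bang condition}

\begin{lemma}\label{lem:cond}
Fix $\alpha\ge0$ and drop it from the notation for $\psi_\alpha$, $c_\alpha$, and $\CC_\alpha$.
\begin{enumerate}[(a)]
\item The matrix $\V_\alpha$ is positive definite, and $w=\V_\alpha^{-1}\one$ has positive entries.
Moreover, $1/\CC=\min_pp^\top\V_\alpha p$ over probability vectors $p$.
In particular $\CC\le\sum_i1/\psi(t_i)$, with equality for star trees.
\item Conductances add when trees are joined at their roots.
Along an edge, $R=1/c$ satisfies $\dot R=2\alpha R+1$.
\item If $\Pi$ is a nonempty set of points of depth at most $s$, none ancestral to another, then
\[
\frac1\CC\le\psi(s)+\frac{e^{2\alpha s}}{\sum_{x\in\Pi}c(x)}.
\]
Also, $\CC\le e^{-2\alpha s}\sum_{x\in\partial\tree(s)}c(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every tree is built from single edges by joining trees at their roots and by adding stems.
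Joining makes $\V_\alpha$ block diagonal.
A stem of length $s$ replaces $\V_\alpha$ by $\psi(s)\one\one^\top+e^{2\alpha s}\V_\alpha$.
It therefore replaces $w$ by $w/(e^{2\alpha s}+\psi(s)\CC)$, and $1/\CC$ by $\psi(s)+e^{2\alpha s}/\CC$.
This proves the positivity claims, part (b), and the last inequality of (c).

By Cauchy--Schwarz, the minimum of $p^\top\V_\alpha p$ subject to $\one^\top p=1$ is $1/\CC$, and it is attained at the probability vector $w/\CC$.
Dropping the off-diagonal terms gives the last claim of (a).

For the first inequality of (c), mix the optimal vectors of the clades $\tree_x$, $x\in\Pi$, with weights $c(x)/S$, where $S=\sum_\Pi c(x)$.
The quadratic form is then at most $\psi(s)+e^{2\alpha s}\sum_\Pi c(x)/S^2$.
If $\Pi$ contains a leaf, use the point mass at that leaf instead.
\end{proof}

Theorem \ref{thm:main}(a) follows from part (c) with $\Pi=\partial\tree_n(s)$, since $\psi_\alpha(s)\to0$ as $s\to0$.

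The next lemma is a continuous version of the comparison of recursions with capacities in \citet{pemantle2010}.
Let $U\ge0$ be a function on the points of $\tree$ other than the leaves.
Here an edge includes its lower end but not its upper end, the one nearer the root.
Call $U$ \emph{subadditive} if it is locally Lipschitz on each edge, has a limit at the upper end of each edge, and is bounded at each internal node (including $o$) by the sum of these limits over the child edges.

\begin{lemma}\label{lem:compare}
If $U$ is subadditive and $\dot U\le-2\alpha U-U^2$ at almost every point where $U>c_\alpha$, then $U\le c_\alpha$ everywhere.
\end{lemma}

\begin{proof}
We work from the leaves to the root.
The inequality passes through nodes because conductances add.
Suppose that the lower end of an edge is a leaf or satisfies the inequality, and that $U>c_\alpha$ somewhere on the edge.
Take a maximal interval on which $U>c_\alpha$.
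There $D=1/U-1/c_\alpha$ is negative, and $\dot D\ge2\alpha D$ almost everywhere by Lemma \ref{lem:cond}(b).
Thus $e^{-2\alpha s}D$ is nondecreasing in the distance $s$ from the lower end of the interval.
At that end $\liminf D\ge0$, either by continuity or because $1/c_\alpha\to0$ at a leaf.
Hence $D\ge0$ on the interval, a contradiction.
\end{proof}

\subsection{The threshold model}

In this subsection $w=\V^{-1}\one$, so that $\sum_iw_i=\CC_0$.
The main idea is to treat leaf $i$ as a fraction $w_it_i$ of an independent observation.
This is justified by the following form of the Brascamp--Lieb inequality.

\begin{lemma}[{\citet[Theorem 1(i)]{chen2015}}]\label{lem:BL}
Let $\mb Z$ be a Gaussian vector with covariance $\Sigma$, and let $a_i>0$ be such that $\mathrm{diag}(\Sigma_{ii}/a_i)-\Sigma$ is positive semidefinite.
Then $E\prod_if_i(Z_i)^{a_i}\le\prod_i(Ef_i(Z_i))^{a_i}$ for all nonnegative measurable $f_i$.
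\end{lemma}

\begin{lemma}\label{lem:decouple}
For every tree, every $\theta$, and all nonnegative measurable $f_i$,
\begin{equation}\label{eq:BL}
E_\theta\prod_if_i(Z_i)^{w_it_i}\le\prod_i\big(E_\theta f_i(Z_i)\big)^{w_it_i}.
\end{equation}
If $\tilde P$ is any other law of $\mb Z$, and a subscript $i$ denotes the $i$-th marginal, then
\begin{equation}\label{eq:ent}
\sum_iw_it_i\,\KL(\tilde P_i,P_{\theta,i})\le\KL(\tilde P,P_\theta).
\end{equation}
The same inequality holds for laws of $\mb Y$.
\end{lemma}

\begin{proof}
Since $t_{ij}\ge0$, $w_i>0$, and $2v_iv_j\le v_i^2w_j/w_i+v_j^2w_i/w_j$, every real vector $v$ satisfies
\[
v^\top\V v\le\sum_i\frac{v_i^2}{w_i}(\V w)_i=\sum_i\frac{v_i^2}{w_i}.
\]
Lemma \ref{lem:BL} with $a_i=w_it_i$ gives \eqref{eq:BL}.

The passage to \eqref{eq:ent} is the duality of \citet{carlen2009}.
Recall the variational formula $\KL(\tilde P,P)=\sup_g\{\tilde Eg-\log Ee^g\}$, where $g$ ranges over bounded functions.
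Taking $g=\sum_ia_ig_i(Z_i)$ and using \eqref{eq:BL}, we get $\KL(\tilde P,P_\theta)\ge\sum_ia_i(\tilde Eg_i-\log E_\theta e^{g_i})$.
Now maximize over each $g_i$.
For $\mb Y$, use functions of $Y_i$.
\end{proof}

\begin{thm}\label{thm:minimax}
Under the threshold model, for every tree and every $\delta>0$,
\[
\Phi\big(-\delta\sqrt{\CC_0}\big)\le\inf_{\hat\rho}\sup_{|\theta|\ge\delta}P_\theta(\hat\rho\ne\rho)\le\exp\big(-\delta^2\CC_0/4\big).
\]
\end{thm}

\begin{proof}
If $\mb Z$ itself were observed, the test between $\theta=\delta$ and $\theta=-\delta$ with the smallest average error would use the sign of $w^\top\mb Z\sim\mc N(\theta\CC_0,\CC_0)$.
This gives the lower bound.

For the upper bound, put $b_i=\delta/\sqrt{t_i}$ and use the weighted vote
\[
\hat\rho=\sign\Big(\sum_iw_it_ig_iY_i\Big),\qquad g_i=\frac12\log\frac{\Phi(b_i)}{\Phi(-b_i)}.
\]
The weights are positive, so by monotonicity and symmetry it suffices to treat $\theta=\delta$.
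We have $E_\delta e^{-g_iY_i}=\sqrt{4\Phi(b_i)\Phi(-b_i)}$.
The quantity $4\Phi(b)\Phi(-b)$ is the probability that a standard planar Gaussian falls outside $[-b,b]^2$.
Comparison with the inscribed disc bounds it by $e^{-b^2/2}$.
By Markov's inequality and \eqref{eq:BL},
\[
P_\delta\Big(\sum_iw_it_ig_iY_i\le0\Big)\le\prod_ie^{-w_it_ib_i^2/4}=e^{-\delta^2\CC_0/4}.\qedhere
\]
\end{proof}

\begin{remark}
Both exponents are optimal.
A single edge attains the lower bound.
For a star with two equal edges, the optimal error is $\Phi(-\delta\sqrt{\CC_0/2})$, whose logarithm is asymptotic to $-\delta^2\CC_0/4$ as $\delta^2\CC_0\to\infty$.
For independent observations, this factor of two is the classical loss of hard-decision decoding.
Theorem \ref{thm:minimax} says that no phylogeny makes the loss larger.
\end{remark}

The vote above depends on $\delta$.
The MLE needs no such input.

\begin{thm}\label{thm:mle}
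Under the threshold model, for every tree and every $\theta\ne0$, the MLE satisfies
\[
P_\theta(\hat\rho\ne\rho)\le\exp\big(1-|\theta|\sqrt{\CC_0}/720\big).
\]
\end{thm}

\begin{proof}
By symmetry, let $\theta>0$.
Multiplying $\mb Z$ by $\sqrt{\CC_0}$, we may assume that the tree has conductance one and that the true parameter is $m=\theta\sqrt{\CC_0}$.
We may also assume $m\ge2$, as the bound is trivial otherwise.

Put $G=w^\top\mb Z$ and $L_\tau(y)=P_\tau(\mb Y=y)$.
Since $dP_\tau/dP_0=e^{\tau G-\tau^2/2}$,
\begin{equation}\label{eq:score}
\partial_\tau\log L_\tau(y)=E_\tau(G\mid y)-\tau,\qquad
\partial_\tau^2\log L_\tau(y)=\var_\tau(G\mid y)-1 .
\end{equation}
The event $\{\mb Y=y\}$ is an orthant, and marginals of log-concave functions are log-concave \citep{prekopa1973}.
Hence $G$ has a log-concave density given $y$, and $\log L_\tau(y)$ is concave in $\tau$.
In particular, $\var_\tau(G\mid y)\le1$.

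By concavity, the MLE is correct outside the set $A=\{y:\partial_\tau L_\tau(y)|_{\tau=0}\le0\}$.
This set is nonempty because the derivatives sum to zero.
Write $P_m(\mb Y\in A)=e^{-M}$, and let $\nu$ be the law $L_m$ conditioned on $A$.
The function $\Delta(\tau)=\KL(\nu,L_\tau)$ is nonnegative and convex, with $\Delta'(0)\ge0$ and $\Delta(m)=M$.
Therefore
\begin{equation}\label{eq:Delta}
\Delta\le M\ \text{ on }[0,m],\qquad 0\le\Delta'\le2M/m\ \text{ on }[0,1].
\end{equation}
For $\tau\in[0,1]$, let $\tilde P_\tau$ have density $\nu(\mb Y)/L_\tau(\mb Y)$ with respect to $P_\tau$.
Then $\KL(\tilde P_\tau,P_\tau)=\Delta(\tau)\le M$.
We will bound the mean of $G^-=\max(-G,0)$ under $\tilde P_\tau$ from both sides.

\emph{Step 1: distant leaves and negative leaves have little weight.}
Let $p_i=\nu(Y_i=-1)$ and $b_i=m/\sqrt{t_i}$.
Put $S_i=d(p_i,\frac12)+d(p_i,\Phi(-b_i))$, where $d$ is the KL divergence between Bernoulli laws.
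Lemma \ref{lem:decouple} gives $\sum_iw_it_iS_i\le\Delta(0)+\Delta(m)\le2M$.
By Pinsker's inequality and $\Phi(1)-\frac12>\frac13$,
\[
S_i\ge\big(\Phi(b_i)-\tfrac12\big)^2\ge\min(1,b_i^2)/9 .
\]
Also $S_i\ge p_ib_i^2/2-\log2$, because $\Phi(-b)\le e^{-b^2/2}$.
Treating $b_i\le1$ and $b_i>1$ separately, these two bounds give $p_ib_i^2\le(2+18\log2)S_i\le15S_i$.
Consequently,
\begin{equation}\label{eq:weights}
\sum_iw_i\min(t_i,m^2)\le18M,\qquad\sum_iw_ip_i\le30M/m^2 .
\end{equation}

\emph{Step 2: the upper bound.}
Suppose that $\xi$ is standard normal under $P_\tau$, and that its law under $\tilde P_\tau$ has divergence $D$ from the standard normal law.
The variational formula applied to truncations of $\xi^2/4$ gives $\tilde E_\tau\xi^2\le4D+2$.
Take $\xi=(Z_i-\tau)/\sqrt{t_i}$ and use \eqref{eq:ent} and \eqref{eq:weights} to get
\[
\sum_{t_i\le m^2}w_i\tilde E_\tau(Z_i-\tau)^2\le4M+36M=40M .
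\]
Since $Z_i^-\le|Z_i-\tau|\,1\{Y_i=-1\}$, Cauchy--Schwarz yields
\[
\sum_{t_i\le m^2}w_i\tilde E_\tau Z_i^-\le\sqrt{40M\cdot30M}/m\le35M/m .
\]
Under $P_\tau$, the sum $G_1=\sum_{t_i>m^2}w_i(Z_i-\tau)$ is a centered Gaussian.
Its variance is at most $\sum_{t_i>m^2}w_i(\V w)_i\le18M/m^2$.
Thus $\tilde E_\tau|G_1|\le\sqrt{18M(4M+2)}/m\le9(M+1)/m$.
As $G^-\le\sum_{t_i\le m^2}w_iZ_i^-+|G_1|$, we obtain
\begin{equation}\label{eq:Gminus}
\tilde E_\tau G^-\le44(M+1)/m .
\end{equation}

\emph{Step 3: the lower bound.}
A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ \citep[Lemma 5.5]{lovasz2007}.
Its first absolute moment is therefore at least $s/4$, which is at least $s^2/4$ when $s\le1$.
The conditional law of $G$ given $\mb Y$ is the same under $\tilde P_\tau$ and $P_\tau$.
So \eqref{eq:score} gives $\tilde E_\tau|G|\ge(1-\Delta''(\tau))/4$ and $\tilde E_\tau G=\tau-\Delta'(\tau)\le\tau$.
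Hence
\[
2\tilde E_\tau G^-=\tilde E_\tau|G|-\tilde E_\tau G\ge\frac{1-\Delta''(\tau)}4-\tau .
\]
Integrating over $\tau\in[0,1/4]$ and using \eqref{eq:Delta} and \eqref{eq:Gminus}, we find
\[
\frac{22(M+1)}m\ge\frac1{32}-\frac M{2m}.
\]
Thus $M+1\ge m/720$, as claimed.
\end{proof}

\begin{remark}\label{rem:mle}
The square root in Theorem \ref{thm:mle} cannot be improved.
Take $\theta=1$ and a star with one edge of length $k^{-2}$ and $k$ edges of length $1/4$, so that $\CC_0=k^2+4k$.
The score at zero is a positive multiple of $kY_0+2\sum_{i=1}^kY_i$, where $Y_0$ belongs to the first edge.
The MLE is wrong when $Y_1=\dots=Y_k=-1$, and this has probability $\Phi(-2)^k\ge e^{-4\sqrt{\CC_0}}$.
\end{remark}

\subsection{Regular discrete models}

In this subsection, $K$ denotes constants that depend only on $\Q$ and $\alpha$, and $X_x$ is the state at a point $x$.
Sufficiency follows from the weighted linear estimators of \citet{evans2000} and \citet{mosselperes2003}.

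\begin{thm}\label{thm:suff}
Suppose that $\alpha>\lambda$, or that $\alpha=\lambda$ and $\Q$ is diagonalizable.
On every tree, some estimator has error at most $K/\CC_\alpha$ for every ancestral state.
\end{thm}

\begin{proof}
Let $g$ be a generalized eigenvector of decay rate at most $\lambda$.
Then $g_t=e^{-t\Q}g$ satisfies $\|g_t\|_\infty\le Ke^{\alpha t}$, and $M_x=g_{|x|}(X_x)$ is a martingale along each lineage.
Its jumps occur at a bounded rate and have size at most $Ke^{\alpha s}$ at depth $s$.
Taking the expectation of its quadratic variation gives $E|M_x-M_o|^2\le K\psi_\alpha(|x|)$.

Two lineages are independent given the state at their most recent common ancestor.
So the covariance of $M_i$ and $M_j$ lies in $[0,K\psi_\alpha(t_{ij})]$.
With the optimal $p$ of Lemma \ref{lem:cond}(a),
\[
E\Big|\sum_ip_iM_i-g(X_o)\Big|^2\le K/\CC_\alpha .
\]
Apply this to a finite set of such vectors $g$ that separates the states, and return the state whose vector of values is nearest to the vector of estimates.
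Chebyshev's inequality finishes the proof.
\end{proof}

For the converse, let $P_x^k$ be the law of the leaf states of $\tree_x$ given $X_x=k$, and let $\bar P_x=\sum_k\pi_kP_x^k$.
The \emph{likelihood vector} at $x$ is the random vector $f$ with entries $f_k=P_x^k(\mb Y)/\bar P_x(\mb Y)$, where $\mb Y\sim\bar P_x$.
It satisfies $\pi(f)=1$ and $Ef=\one$, and it is positive unless $x$ is a leaf.
Moving up an edge by $t$ leaves $\bar P_x$ unchanged and replaces $f$ by $\mb P_tf$.
Put $\phi(f)=\pi((f-1)\log f)$ and
\[
I(x)=E\,\Ent(f),\qquad J(x)=E\phi(f)=\sum_{k,l}\pi_k\pi_l\KL(P_x^k,P_x^l).
\]
Here $I(x)\le\log q$ is the mutual information between $X_x\sim\pi$ and the leaves below $x$, and $J$ is the symmetrized entropy used by \citet{pemantle2010} and \citet{formentin2009}.
Both are subadditive, since the child subtrees of a node are independent given its state.
Moreover, $\dot I\le-\gamma I$.

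Write $\Aff(P,P')=\sum_y\sqrt{P(y)P'(y)}$.
We use the standard bounds, valid for every event $A$,
\begin{equation}\label{eq:lecam}
P(A)+P'(A^c)\ge\tfrac12\Aff(P,P')^2\ge\tfrac12e^{-\KL(P,P')}.
\end{equation}

\begin{thm}\label{thm:nec}
For a regular discrete model and $0\le\alpha<\gamma/2$, we have $J(o)\le K\CC_\alpha$ on every tree.
For the two-state symmetric model, $J(o)\le3\CC_\lambda/(2\lambda)$ on every tree.
\end{thm}

\begin{proof}
Along an edge $\dot f=\Q f$.
We have $\phi=\Ent(f)-\pi(\log f)$, the first term is nonincreasing, and $\pi(\Q\log f)=0$.
Therefore
\[
\dot\phi\le-\sum_{k\ne l}\pi_kq_{kl}\Big(\frac{f_l}{f_k}-1-\log\frac{f_l}{f_k}\Big).
\]
Let $\omega=\max\log f-\min\log f$.
Then $\phi\le\omega$, because $\phi$ is a difference of two averages of $\log f$.
By irreducibility, some pair with $q_{kl}>0$ has $\log(f_l/f_k)\ge\omega/(q-1)$.
All summands are nonnegative, and $e^s-1-s\ge s^2/2$ for $s\ge0$.
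Hence $\dot\phi\le-a\phi^2$ for a constant $a>0$.

If $\phi\le4\alpha/a$, the entries of $f$ lie in a fixed compact subset of $(0,\infty)$.
On this set $(v-1)\log v\le K_0(v\log v-v+1)$, so $\phi\le K_0\Ent(f)$.
It follows that, for every positive $f$ with $\pi(f)=1$,
\[
2\alpha\phi\le2\alpha K_0\Ent(f)+a\phi^2/2 .
\]
Let $\Lambda=\phi+B\,\Ent(f)$ with $B=2\alpha K_0/(\gamma-2\alpha)$.
Since $\Ent(f)\le\phi$,
\[
\dot\Lambda+2\alpha\Lambda\le-a\phi^2+2\alpha\phi-B(\gamma-2\alpha)\Ent(f)\le-\frac a2\phi^2\le-\eta\Lambda^2,
\]
where $\eta=a/(2(1+B)^2)$.
By Jensen's inequality, $U=\eta E\Lambda=\eta(J+BI)$ satisfies $\dot U\le-2\alpha U-U^2$.
Lemma \ref{lem:compare} gives the first claim.

For the two-state symmetric model, $f=(1+v,1-v)$ with $\dot v=-\lambda v$.
Writing $|v|=\tanh s$, we have $\phi=s\tanh s$ and
\[
\dot\phi+2\lambda\phi=-\lambda\big(\tfrac12\sinh2s-s\big)\tanh s\le-\tfrac23\lambda s^3\tanh s\le-\tfrac23\lambda\phi^2 .
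\]
Now apply Lemma \ref{lem:compare} to $U=2\lambda J/3$ with $\alpha=\lambda$.
\end{proof}

\subsection{The exact condition for non-degenerate models}

\begin{lemma}\label{lem:examples}
All equal-input models are non-degenerate, and so are all Tamura--Nei models with positive rates, which include K80 and HKY.
For each $q$, the same holds for Lebesgue-almost every rate matrix and for almost every GTR rate matrix.
\end{lemma}

\begin{proof}
For equal-input models, take a single block.

A Tamura--Nei matrix has an eigenbasis consisting of $\one$, a vector that is constant on $\{A,G\}$ and on $\{C,T\}$, and the vectors $(\pi_G,-\pi_A,0,0)$ and $(0,0,\pi_T,-\pi_C)$, in the order $A,G,C,T$.
The last two are both needed to separate the states, and they suffice.
So $\lambda$ is the larger of their decay rates, say that of the last vector.
Take the blocks $\{A\},\{G\},\{C,T\}$, for which $\mc A$ is spanned by the other three.

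Suppose now that $\Q$ has positive rates and simple eigenvalues.
Suppose also that for all $k\ne l$, the rows $(e_k-e_l)^\top\Q^j$, $0\le j\le q-2$, are linearly independent.
Their common kernel then consists of the constants, and it contains any eigenvector with $g_k=g_l$.
So each nonconstant eigenvector separates all states, and a single block works.
For positive rates, these assumptions fail only on the zero set of a polynomial in the entries of $\Q$.
By the Vandermonde determinant, they hold for a symmetric rate matrix with simple eigenvalues whose nonconstant eigenvectors have distinct entries.
To build one, take a generic orthonormal basis of $\one^\perp$ and distinct eigenvalues close to $-1$.
Hence the polynomial does not vanish identically on either family.
\end{proof}

Fix a non-degenerate model, and write $k\sim l$ when $k$ and $l$ are in the same block.
Extend an eigenbasis of $\mc A$ to an eigenbasis of $\mathbb C^q$, and let $|g|_*$ be the Euclidean norm of the coordinates of $g$ on the added vectors.
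These vectors have decay rate at least $\lambda$, so
\begin{equation}\label{eq:contract}
|\mb P_tg|_*\le e^{-\lambda t}|g|_* .
\end{equation}
The seminorm $|g|_*$ is equivalent to $\max_{k\sim l}|g_k-g_l|$, since both have kernel $\mc A$.
On real vectors it comes from a bilinear form $\langle\cdot,\cdot\rangle_*$.
Put $\|g\|^2=\pi(g^2)$.
For a likelihood vector $f=1+u$, define
\[
F=E|u|_*^2,\qquad\chi=E\|u\|^2 .
\]
Both are bounded by a constant, because $0\le f_k\le1/\pi_k$.
The next lemma says that $F$ is nearly subadditive when $\chi$ is small.
Near-subadditivity of a quadratic measure of information is also the key tool of \citet{janson2004}.

\begin{lemma}\label{lem:merge}
Consider two data sets that are independent given the state.
Let their likelihood vectors be $f,f'\ge p_0>0$, with quantities $F,\chi$ and $F',\chi'$.
The value of $F$ for the combined data is at most $F+F'+K(F\chi'+\chi F')$, where $K$ depends only on $\Q$ and $p_0$.
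\end{lemma}

\begin{proof}
Take $f=1+u$ and $f'=1+u'$ independent, and put $\xi=\pi(uu')$.
The joint law of the data has density $\pi(ff')=1+\xi\ge p_0$ with respect to the product of the marginals, and the combined likelihood vector is $ff'/(1+\xi)$.
The quantity to be bounded is thus
\[
E\frac{|ff'|_*^2}{1+\xi}\le E\Big[|u+u'+uu'|_*^2\,\big(1-\xi+\xi^2/p_0\big)\Big].
\]
Expand the right side.
The terms $|u|_*^2$ and $|u'|_*^2$ contribute $F+F'$.
Each of
\[
\langle u,u'\rangle_*,\quad\langle u,uu'\rangle_*,\quad\langle u',uu'\rangle_*,\quad\xi|u|_*^2,\quad\xi|u'|_*^2
\]
is linear in $u$ or in $u'$, and so has mean zero.
Let $W=|u|_*\|u'\|+\|u\||u'|_*$.
The equivalence of seminorms gives $|uu'|_*\le KW$.
From $|\xi|\le\|u\|\|u'\|$ we get $|\xi||u|_*|u'|_*\le W^2$ and $|\xi|(|u|_*+|u'|_*)\le KW$.
These bounds show that every remaining term is at most $KW^2$.
Finally, $EW^2\le2(F\chi'+\chi F')$.
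\end{proof}

\begin{thm}\label{thm:exact}
Let the model be non-degenerate, and let $(\tree_n)$ have growth below $\gamma$.
There is a constant $K$ such that $\Aff(P_o^k,P_o^l)\ge\exp(-K\CC_\lambda(\tree_n))$ for all $n$ and all $k\sim l$.
\end{thm}

\begin{proof}
Fix a tree of the sequence, and write $c=c_\lambda$ and $\psi=\psi_\lambda$.
Constants may depend on $\Q$ and on the numbers $H,r,\delta,N$ of Definition \ref{def:growth}.
Call a point $x$ \emph{deep} if $|x|\ge H$ and $x$ is not a leaf.
Let $F(x)$ and $\chi(x)$ refer to the likelihood vector at $x$.
Define $\epsilon$ and $\zeta$ by
\[
Ne^{-\gamma r}=e^{-2\lambda r\epsilon},\qquad\zeta=e^{2\lambda r}/N .
\]
Since $1\le N<e^{\gamma r}\le e^{2\lambda r}$, we have $0<\epsilon\le1$ and $\zeta>1$.

\emph{Step 1: a rough bound.}
If $z\in\tree_x$ is within distance $s$ of $x$, Lemma \ref{lem:cond}(c) gives
\begin{equation}\label{eq:desc}
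1/c(x)\le\psi(s)+e^{2\lambda s}/c(z).
\end{equation}
Put $\delta_1=(1/(2\lambda)+1/\delta)^{-1}$.
If $c(x)\le\delta_1e^{-2\lambda s}$, then all such $z$ have $c(z)\le\delta$, and in particular none of them is a leaf.

Let $x$ be deep with $c(x)\le\delta_1$, and let $j\ge0$ be the largest integer with $c(x)\le\delta_1e^{-2\lambda jr}$.
Applying the growth condition $j$ times gives $|\partial\tree_x(jr)|\le N^j$.
Since $I$ is subadditive and $\dot I\le-\gamma I$,
\[
I(x)\le N^je^{-\gamma jr}\log q=e^{-2\lambda jr\epsilon}\log q\le Kc(x)^\epsilon .
\]
Pinsker's inequality gives $\chi\le KI$.
As $\chi$ is bounded, we conclude that
\begin{equation}\label{eq:rough}
\chi(x)\le Kc(x)^\epsilon\quad\text{at every deep point.}
\end{equation}

\emph{Step 2: a recursion for $F$.}
Put $\delta_2=\delta_1e^{-4\lambda r}$, and note that $\psi(r)\delta_2\le1/4$.
Let $x$ be deep with $c(x)\le\delta_2$, and let $z\in\tree_x$ be within distance $r$ of $x$.
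By \eqref{eq:desc}, $c(z)\le2e^{2\lambda r}c(x)$, so $\chi(z)\le Kc(x)^\epsilon$.

By Step 1, the clade $\tree_z$ has no leaf within distance $r$, and $|\partial\tree_z(r)|\le N$.
It therefore has at most $N-1$ branching points at depths in $[0,r)$.
So some open interval of depths in $(0,r)$, of length $r/N$, contains no branching point.
At most $N$ lineages cross this interval.
Whatever the state at $z$, each configuration of states at its lower end has probability at least $p_0=(\min_{k,l}\mb P_{r/N}(k,l))^N$.
Hence $P_z^k\ge p_0P_z^l$ for all $k,l$, and the likelihood vector at $z$ is at least $p_0$.

The likelihood vector of any subset of the leaves below $z$ is a conditional expectation of the full one.
So it is also at least $p_0$, and its value of $\chi$ is at most $\chi(z)$.
We can now pass from $\partial\tree_x(r)$ up to $x$, using \eqref{eq:contract} along edges and Lemma \ref{lem:merge} at most $N-1$ times.
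This gives
\begin{equation}\label{eq:rec}
F(x)\le\big(1+Kc(x)^\epsilon\big)\,e^{-2\lambda r}\sum_{z\in\partial\tree_x(r)}F(z).
\end{equation}

\emph{Step 3: the errors in \eqref{eq:rec} do not accumulate.}
For $D>0$, let $\Psi(v)=v/(1+Dv^\epsilon)$.
This is half the harmonic mean of $v$ and $v^{1-\epsilon}/D$, so it is increasing and concave, with $\Psi(0)=0$.
We claim that $F\le B\Psi(c)$ at all deep points, for suitable constants $B$ and $D$.

Let $x$ be deep with $v=c(x)\le\delta_2$, and suppose that the claim holds on $\partial\tree_x(r)$.
By Lemma \ref{lem:cond}(c), the number $S=e^{-2\lambda r}\sum_{z\in\partial\tree_x(r)}c(z)$ satisfies $v\le S\le v(1+2\psi(r)v)$.
By concavity, $\sum_z\Psi(c(z))\le N\Psi(\zeta S)$.
Thus \eqref{eq:rec} gives
\[
F(x)\le B\,\frac{(1+Kv^\epsilon)S}{1+D\zeta^\epsilon S^\epsilon}\le B\,\frac{(1+K_1v^\epsilon)v}{1+D\zeta^\epsilon v^\epsilon},
\]
where $K_1>0$ does not depend on $B$ or $D$.
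Choose $D=2K_1/(\zeta^\epsilon-1)$, and then $0<\delta_3\le\delta_2$ with $D\delta_3^\epsilon\le1$.
For $v\le\delta_3$,
\[
(1+K_1v^\epsilon)(1+Dv^\epsilon)\le1+(D+2K_1)v^\epsilon=1+D\zeta^\epsilon v^\epsilon,
\]
so the claim holds at $x$.
Since $F$ is bounded, we can choose $B$ so that the claim holds whenever $c>\delta_3$.
This covers every deep point whose clade has height at most $r$.
Induction on the height of the clade, in steps of $r$, proves the claim.
In particular, $F\le Bc$ at all deep points.

\emph{Step 4: from the deep points to the root.}
Define
\[
h(x)=\max_{k\sim l}\big(1-\Aff(P_x^k,P_x^l)\big)=\max_{k\sim l}\tfrac12E\big(\sqrt{f_k}-\sqrt{f_l}\big)^2,\qquad b=-\log(1-h).
\]
At a deep point with $c\le\delta_2$ we have $f\ge p_0$, so $h\le KF$.
At the other deep points $h\le1\le c/\delta_2$.
Hence $h\le K_2c$ at every deep point.
Affinities multiply over independent data, and on each edge $b$ is a finite maximum of smooth functions.
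So $b$ is subadditive.

Let $\kappa=q\min_{k\ne l}q_{kl}>0$.
The chain can be run so that, at rate $\kappa$, its state is replaced by a uniformly chosen one.
Any two rows of $\mb P_t$ are therefore within total variation distance $e^{-\kappa t}$.
If $k\sim l$, rows $k$ and $l$ give the same mass to each block, because $\mc A$ is invariant.
These rows can thus be coupled so that the two states always share a block and differ with probability at most $e^{-\kappa t}$.
By joint concavity of $\Aff$, moving up an edge by $t$ multiplies $h$ by at most $e^{-\kappa t}$.
Consequently, almost everywhere,
\[
\dot b\le-\kappa(e^b-1)\le-\kappa b^2/2 .
\]
We finish in the spirit of the percolation bound of \citet{marchal1998}.
Put
\[
b_0=8\lambda/\kappa,\qquad\eta=\min(\kappa/4,\,e^{-b_0}/K_2),\qquad U(x)=\eta\,e^{-2\lambda\max(H-|x|,0)}\,b(x).
\]
There are three cases.
\begin{itemize}
\item If $|x|<H$, then $\dot U\le-2\lambda U-\kappa bU/2\le-2\lambda U-U^2$.
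\item If $x$ is deep and $b\ge b_0$, then $\dot U\le-\kappa bU/2\le-2\lambda U-U^2$.
\item If $x$ is deep and $b<b_0$, then $b\le e^b-1=e^bh\le e^{b_0}K_2c$, so $U\le c$.
\end{itemize}
Lemma \ref{lem:compare} applies and gives $b(o)\le e^{2\lambda H}\CC_\lambda/\eta$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} now follows.
Part (b) is the lower bound of Theorem \ref{thm:minimax} together with Theorem \ref{thm:mle}.
Sufficiency in (c) and (d) is Theorem \ref{thm:suff}.
For necessity, suppose that the relevant conductance is bounded along a subsequence.
By Theorem \ref{thm:nec} or \ref{thm:exact} and \eqref{eq:lecam}, two distinct states cannot then be distinguished with vanishing error.
Finally, the MLE of a discrete model is the Bayes rule for the uniform prior, so its largest error is at most $q$ times that of any estimator.
\end{remark}

\section{Rapidly growing trees}

On a star tree the growth condition is automatic.
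If the edge lengths $t_1,t_2,\dots$ of a nested sequence of stars are bounded away from zero, Theorem \ref{thm:main} gives the criterion $\sum_i1/t_i=\infty$ for the threshold model and $\sum_ie^{-2\lambda t_i}=\infty$ for non-degenerate models.
The counter-example of \citet{ho2022} lies between these two conditions.

One might hope that the growth condition is only an artifact of our proof.
We show that it is not, using the following result.

\begin{lemma}[\citet{mossel2001}]\label{lem:mossel}
Fix $\vartheta\in(1/2,1)$.
On the complete binary tree, let each child copy its parent with probability $\vartheta$, and otherwise draw one of $q$ states uniformly.
If $q$ is large enough, the total variation distance between the laws of level $j$ given two distinct root states is bounded away from zero uniformly in $j$.
\end{lemma}

\begin{thm}\label{thm:counter}
For every $\epsilon>0$, there are a non-degenerate model and a nested sequence $(\tree_n)$ with growth below $(1+\epsilon)\gamma$ such that $\CC_\lambda(\tree_n)$ is bounded and a consistent estimator exists.
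For this model, there is no strictly increasing function $g$ with $g(0)=0$ such that $\one^\top(g(t_{ij}))^{-1}\one\to\infty$ characterizes consistent reconstruction on all nested sequences.
\end{thm}

\begin{proof}
We may assume $\epsilon<1$.
Take the symmetric $q$-state model with $\lambda=1$, so that $\gamma\ge1$.
Choose $\ell$ with $1<(\log2)/\ell<1+\epsilon$.
Then $2e^{-\ell}>1>2e^{-2\ell}$.
Choose $q$ according to Lemma \ref{lem:mossel} with $\vartheta=e^{-\ell}$.

Form $\tree_n$ by joining at their roots the complete binary trees with $1,2,\dots,n$ levels and edge length $\ell$.
The sequence has growth below $(1+\epsilon)\gamma$, with $H=r=\ell$ and $N=2$.
By Lemma \ref{lem:cond}(a),
\[
\CC_1(\tree_n)\le\sum_{j=1}^\infty\frac{2^j}{\psi_1(j\ell)}<\infty .
\]
The $n$ binary trees are independent given the root.
By Lemma \ref{lem:mossel}, there is $a<1$ with $\Aff(P_o^k,P_o^l)\le a^n$ for all $k\ne l$.
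The error of the MLE is therefore at most $(q-1)a^n$, which tends to zero.

Let $\tree_n^*$ be the star with the same leaf depths as $\tree_n$.
The same series bounds $\CC_1(\tree_n^*)$, so $(\tree_n^*)$ admits no consistent estimator by Theorem \ref{thm:main}(d).
However, Lemma \ref{lem:cond}(a), applied with $\alpha=0$ after changing depths by $g$, shows that $\one^\top(g(t_{ij}))^{-1}\one$ is at least as large for $\tree_n^*$ as for $\tree_n$.
No $g$ can classify both sequences correctly.
\end{proof}

\section{Conclusion and Discussion}

Once the height bound is removed, the conditions for consistent reconstruction depend on how fast the model forgets.
The BM and threshold models still share the condition $\one^\top\V_n^{-1}\one\to\infty$, on every sequence of trees, and the MLE is consistent under both when it holds.
Discrete models require an exponential change of time.
The separation rate gives the exact condition for the two-state symmetric model on all trees, and for non-degenerate models on trees with growth below $\gamma$.

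We have not obtained an exact condition for every discrete model on every sequence of trees.
For degenerate models and for faster growth, Theorem \ref{thm:main}(c) leaves a gap between the rates $\gamma/2$ and $\lambda$.
The proof of Theorem \ref{thm:counter} shows that shared ancestry can make reconstruction possible when independent lineages of the same ages do not.
A complete answer must therefore use a different kind of quantity.
Nonlinear capacities are natural candidates: a recent preprint \citep{openai2026} characterizes better-than-chance reconstruction for the symmetric four-state model by an $L^3$ capacity, on bounded-degree trees with equal edge lengths.

A question about efficiency also remains.
Under the threshold model, the error exponent of the MLE can be of order $|\theta|\sqrt{\CC_0}$ (Remark \ref{rem:mle}), while a vote tuned to $|\theta|$ achieves $\theta^2\CC_0/4$.
We do not know whether one estimator can achieve an exponent of order $\theta^2\CC_0$ for all $\theta$ simultaneously, uniformly over trees.

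\end{document}
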